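# Multivariate Totally Positive Random Fields: Isotropy, Exchangeability, and the Decay of Correlations

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random field is multivariate totally positive of order 2 (MTP₂) if all its finite marginals are. We prove that an MTP₂ field on $R^d$, $d\ge2$, is exchangeable if its law is invariant under isometries and its bivariate laws depend measurably on the distance. If it is continuous in probability it is constant, and this also holds on the two-sphere. No Gaussian, Markov, density or moment assumption is made. For $d\ge3$ we give a quantitative form. If such an isotropic field has finite variance and correlations tending to zero, and is MTP₂ merely on one cubic grid, then neighboring grid points have correlation at most an absolute constant $\rho_*<1$. We also show that a stationary MTP₂ field on $Z^d$ with one coordinate mirror symmetry cannot have a regularly varying covariance with positive smooth angular profile and exponent $0<\alpha<d-2$. Finally, for every real $q\ge2$ and $d\ge3$, the critical free random-cluster measure satisfies an averaged infrared bound and has no infinite cluster.

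## 1. Introduction and Overview

A large number of inequalities for dependent random variables are proved by checking one lattice condition. A nonnegative function $f$ on a product of totally ordered sets is MTP₂ when

$$f(\mathbf s\vee\mathbf s')\,f(\mathbf s\wedge\mathbf s')\ge f(\mathbf s)\,f(\mathbf s').\tag{1.1}$$

A vector with such a density is *associated*, that is, its increasing functions are nonnegatively correlated [10]. Karlin and Rinott [15] developed the calculus of (1.1) and supplied many examples, among them Markov processes on the line. The condition has since become a modeling assumption in its own right [9, 18].

Since (1.1) passes to marginals, it can be imposed on a whole random field. It is then natural to ask what kinds of spatial dependence it can describe. Association is very permissive in this respect: by Pitt's theorem [21], every Gaussian field with nonnegative covariance is associated. We show that MTP₂ behaves quite differently, however far from Gaussian the field is allowed to be.

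Call a field $(X_x)_{x\in R^d}$ *isotropic* if its finite-dimensional laws are invariant under all isometries and $P(X_0\le a,\,X_x\le b)$ is a Borel function of $|x|$. Our main result is Theorem 3.1.

> *An isotropic MTP₂ field on $R^d$, $d\ge2$, is exchangeable. If it is continuous in probability, then $X_x=X_0$ almost surely for every $x$.*

Thus every isotropic model in which the positions of the sites matter violates (1.1) on some finite set of sites. Transforming the margins, adding a nugget effect, or introducing latent variables cannot prevent this.

One might require MTP₂ only on a grid $hZ^d$. For $d\ge3$ this already forces the range of dependence to be comparable to the mesh (Theorem 4.2).

> *If an isotropic field of finite variance on $R^d$, $d\ge3$, is MTP₂ on $hZ^d$, and its correlation function $\rho$ tends to zero, then*
> $$\rho(r)\le\min\Big\{\rho_*,\ c\,\frac hr\log\frac{2r}h\Big\}\quad(r\ge h),\qquad \sum_{x\in Z^d,\ |x|_\infty\le L}\rho(h|x|)\le c_dL^2.\tag{1.2}$$
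> *The constants $\rho_*<1$ and $c$ are absolute, and $c_d$ depends only on $d$.*

The growth $L^2$ corresponds to correlations of order $|x|^{2-d}$. Theorem 4.1 shows that one mirror symmetry suffices to exclude any slower regular power law with a positive smooth angular profile. The lattice free field attains the exponent $d-2$.

Bounds with this exponent are called infrared bounds. Our last result (Theorem 5.1) gives one for a model to which the classical method does not apply.

> *For $d\ge3$ and every real $q\ge2$, the free random-cluster measure on $Z^d$ at its critical point satisfies*
> $$\sum_{|x|_\infty\le L}\phi^0_{p_c,q}(0\leftrightarrow x)\le c(d,q)\,L^2,\qquad \phi^0_{p_c,q}(0\leftrightarrow\infty)=0.\tag{1.3}$$

For Gaussian fields, the first three results can be anticipated from potential theory. There MTP₂ means that inverse covariance matrices are M-matrices [15, Example 3.1]. Such covariances are rescaled Green functions (see Eisenbaum and Kaspi [8]), and an isotropic Lévy process in the plane does not hit points (Kesten [16]). The difficulty of obtaining large neighbor correlations from Gaussian conditional autoregressions is also familiar (Besag and Kooperberg [4]). These explanations depend on linear regression functions, which a general MTP₂ field does not have.

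Outside the Gaussian class, the standard source of infrared bounds is reflection positivity (Fröhlich, Simon, and Spencer [11]). It gives (1.3) for integer $q$, but it fails for noninteger $q$ (Biskup [5]). Large real $q$ can be treated by contour methods [17]. Recent preprints prove absence of critical percolation for $q=1$ [20] and $1<q<2$ [6]. For the free measure, (1.3) covers the whole remaining range. We know of no earlier proof for general noninteger $q>2$.

All our results come from a doubling inequality for averages over parallel hyperplanes. It resembles the Markov type inequality for reversible chains (Ball [3]) and the sliding-scale infrared bound (Aizenman and Duminil-Copin [2]). Both of these rest on a self-adjoint transition operator, for which we substitute conditional association. A mirror symmetry is used throughout, and we prove nothing about fields that have none. The bounds of order $L^2$ are averaged bounds, not pointwise bounds on a spectral density.

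Section 2 proves the doubling inequality. Section 3 treats isotropic fields and gives examples showing the role of the hypotheses. Section 4 concerns fields on a lattice, and Section 5 the random-cluster model.

## 2. A Doubling Inequality for MTP₂ Processes

We do not wish to assume densities, and use the following definition.

**DEFINITION 2.1.** A random vector $(X_1,\dots,X_n)$ is MTP₂ if, for every nondecreasing $g:R\to R$ with finitely many values, the mass function of $(g(X_1),\dots,g(X_n))$ satisfies (1.1). A field is MTP₂ if all its finite subvectors are.

By [15, (1.17b)], this includes every vector with an MTP₂ density with respect to a product measure. The property is preserved when coordinates are repeated and when one nondecreasing function is applied to all coordinates.

We use two facts about functions on a product of finite chains [15, Propositions 3.2 and 3.3, Theorem 2.3].

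(a) Products and marginal sums of MTP₂ functions are MTP₂.

(b) A vector with an MTP₂ mass function is associated.

Fixing some arguments preserves (1.1). Hence a finite-valued MTP₂ vector remains associated after conditioning on any of its coordinates.

Below, $c$ and $c_d$ denote positive constants that may change from line to line.

**LEMMA 2.1.** *Let $A,B,Z$ be square integrable, with $Z$ measurable with respect to a σ-field $\mathscr G$. If $E[A\mid\mathscr G]=E[B\mid\mathscr G]$ and $\operatorname{Cov}(A,B\mid\mathscr G)\ge0$, then $E[(A-Z)(B-Z)]\ge0$.*

*Proof.* The conditional expectation of the product equals $\operatorname{Cov}(A,B\mid\mathscr G)+(E[A\mid\mathscr G]-Z)^2$. ∎

Let $X_{t,y}$ be indexed by $t\in R$ (or $t\in Z$) and by $y$ in an arbitrary set $\mathscr Y$. For a finitely supported $w:\mathscr Y\to[0,\infty)$ put

$$M_t=\sum_y w_yX_{t,y},\qquad D_w(t)=E(M_t-M_0)^2 .$$

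**THEOREM 2.1.** *Let $X$ be MTP₂ and square integrable, with law invariant under translations of $t$ and under $t\mapsto-t$. Then*

$$D_w(2t)\le2D_w(t).\tag{2.1}$$

*Proof.* Rounding and truncating give nondecreasing finite-valued functions $g_j$ with $g_j(X_{t,y})\to X_{t,y}$ in $L^2$. We may therefore suppose that $X$ is finite-valued.

Let $\mathscr G$ be generated by the variables $X_{0,y}$ with $w_y>0$. The reflection fixes each of them and exchanges $M_t$ with $M_{-t}$. Hence $E[M_t\mid\mathscr G]=E[M_{-t}\mid\mathscr G]$. Both sums are increasing functions of the field, so their conditional covariance is nonnegative. Lemma 2.1 with $Z=M_0$ gives

$$D_w(2t)=E(M_t-M_{-t})^2=2D_w(t)-2E[(M_t-M_0)(M_{-t}-M_0)]\le2D_w(t).\qquad∎$$

**COROLLARY 2.1.** *In Theorem 2.1 let $t$ be real, and suppose that $C_t(y,z)=\operatorname{Cov}(X_{t,y},X_{0,z})$ is bounded and measurable in $(y,z)$. For a probability measure $\nu$ on $\mathscr Y$ set*

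$$I(t)=\iint[C_0(y,z)-C_t(y,z)]\,\nu(dy)\,\nu(dz).$$

*If $I(t)=o(t)$ as $t\downarrow0$, then $I(t)\le0$ for all $t>0$.*

*Proof.* Let $w$ be the empirical measure of $N$ independent points with law $\nu$. The average of $D_w(t)$ over these points is $2I(t)+O(1/N)$. So (2.1) gives $I(2t)\le2I(t)$, and $I(t)\le2^jI(2^{-j}t)\to0$. ∎

Thus a hyperplane average that varies at all must be at least as rough as Brownian motion. We shall see that isotropy makes it smoother than that.

## 3. Isotropic MTP₂ Fields. Exchangeability and Some Examples

We need two known results.

The first is Crum's theorem [7, 12], combined with Bochner's. A measurable radial positive definite function on $R^d$, $d\ge2$, has the form

$$C(x)=\int e^{ik\cdot x}F(dk)+a\,1_{\{x=0\}},\tag{3.1}$$

where $a\ge0$ and $F$ is a finite rotation-invariant measure.

The second is that associated, pairwise uncorrelated random variables are mutually independent (Newman and Wright [19]).

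**THEOREM 3.1.** *Let $d\ge2$ and let $X$ be an isotropic MTP₂ field on $R^d$. Then for each $m$ the law of $(X_{x_1},\dots,X_{x_m})$ is the same for all choices of distinct sites $x_1,\dots,x_m$. If $X$ is continuous in probability, then $X_x=X_0$ almost surely for every $x$.*

*Proof.* The laws of the finite-valued nondecreasing transforms of a vector determine its law. For the first assertion we may therefore suppose that $X$ is finite-valued.

*Step 1. For nondecreasing $g$, the covariance of $g(X_x)$ and $g(X_{x'})$ is the same for all $x\ne x'$.*

Restrict the field $g(X)$ to a plane with coordinates $(t,y)$, and represent its covariance there by (3.1). Apply Corollary 2.1 with $\nu$ normal of mean $0$ and variance $1/2$. The term $a1_{\{x=0\}}$ contributes nothing, and

$$I(t)=\int_{R^2}(1-\cos tk_1)\,e^{-k_2^2/2}\,F(dk).\tag{3.2}$$

On the circle $|k|=r>0$ we have $1-\cos tk_1\le\min(2,t^2r^2/2)$. The mean of $e^{-k_2^2/2}$ over this circle is at most

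$$\frac2\pi\int_0^{\pi/2}e^{-2r^2\vartheta^2/\pi^2}\,d\vartheta\le\frac2r .$$

Since $F$ is rotation invariant,

$$0\le\frac{I(t)}t\le\int_{k\ne0}\min\Big(\frac4{t|k|},\,t|k|\Big)F(dk).$$

The integrand is at most $2$ and tends to zero as $t\downarrow0$. Thus $I(t)=o(t)$, and Corollary 2.1 shows that (3.2) vanishes for all $t$. So $F$ is carried by the line $k_1=0$. Being rotation invariant, it is carried by the origin. This completes Step 1.

*Step 2. Exchangeability.*

Fix distinct sites $z_1,z_2,\dots$ and let $\mathscr T=\bigcap_n\sigma(X_{z_j}:j\ge n)$. Every finite subvector of $X$ is associated given $X_{z_n},\dots,X_{z_N}$. Let $N\to\infty$ and then $n\to\infty$. By martingale convergence, every finite subvector is associated given $\mathscr T$.

Let $g$ be nondecreasing, and let $\gamma$ be the common value of $E[g(X_x)g(X_{x'})]$ for $x\ne x'$. The averages $N^{-1}\sum_{j\le N}g(X_{z_j})$ form a Cauchy sequence in $L^2$. Their limit $\bar g$ is $\mathscr T$-measurable, and

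$$E[\bar g\,g(X_x)]=E\bar g^2=\gamma\qquad\text{for every }x .$$

Put $a_x=E[g(X_x)\mid\mathscr T]-\bar g$. For $x\ne x'$,

$$E[a_xa_{x'}]=-E\operatorname{Cov}\big(g(X_x),g(X_{x'})\mid\mathscr T\big)\le0.\tag{3.3}$$

After normalization, the nonzero $a_x$ are at mutual distance at least $\sqrt2$ in the separable space $L^2(\sigma(X_{z_j}:j\ge1))$. Hence $a_x=0$ for all but countably many $x$.

Apply this to the identity function and to the finitely many indicators of upper intervals in the range of $X$. Let $S$ be the union of the exceptional countable sets.

For $x\notin S$, the indicators show that the conditional law of $X_x$ given $\mathscr T$ is a random law $\pi$ that does not depend on $x$. For distinct $x,x'\notin S$, the conditional covariance of $X_x$ and $X_{x'}$ is nonnegative, and by (3.3) it has mean zero. So it vanishes. Any finitely many of these variables are therefore conditionally associated and uncorrelated, hence conditionally independent.

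It follows that any $m$ distinct sites outside $S$ have joint law $E[\pi^{\otimes m}]$. Every finite configuration has a translate that avoids $S$. The first assertion now follows from translation invariance.

Returning to the original field, we see that $P(|X_x-X_0|>\varepsilon)$ is the same for all $x\ne0$. Under continuity in probability it must be zero. ∎

**THEOREM 3.2.** *Let $X$ be an MTP₂ field on the unit sphere of $R^3$, continuous in probability and invariant in law under the orthogonal group. Then $X_x=X_{x'}$ almost surely for all $x,x'$.*

*Proof.* Replace $X$ by $\arctan X$. Its covariance is continuous. By Schoenberg's theorem [22] it equals $\sum_nb_nP_n(x\cdot x')$, where $b_n\ge0$, $\sum b_n<\infty$, and $P_n$ are the Legendre polynomials.

Use the parametrization $(t,y)\mapsto(\cos y\cos t,\cos y\sin t,\sin y)$. Let $\nu$ have density $(1+\cos y)/2\pi$ on $[0,2\pi)$, and let $\mu$ be its image on the great circle $t=0$. The addition theorem for the spherical harmonics $Y_{nm}$ gives

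$$I(t)=\sum_{n\ge1}b_n\sum_{|m|\le n}\lambda_{nm}(1-\cos mt),\qquad\lambda_{nm}=\frac{4\pi}{2n+1}\Big|\int Y_{nm}\,d\mu\Big|^2 .$$

Here $\lambda_{nn}>0$, because $Y_{nn}$ is a multiple of $(x_1+ix_2)^n$ and $\int\cos^ny\,\nu(dy)>0$.

Recall that $P_n(\cos\vartheta)=\sum_{j=0}^n\kappa_j\kappa_{n-j}e^{i(n-2j)\vartheta}$, where $\kappa_j=4^{-j}\binom{2j}j\le(1+j)^{-1/2}$. The Fourier coefficients of $\nu$ are $1$ at frequency $0$, $1/2$ at frequencies $\pm1$, and zero elsewhere. Hence

$$\sum_m\lambda_{nm}=\iint P_n(\cos(y-z))\,\nu(dy)\,\nu(dz)\le\frac2n .$$

Therefore $I(t)/t\le\sum_nb_n\min(4/(tn),tn)\to0$. Corollary 2.1 gives $b_n=0$ for all $n\ge1$. So the covariance is constant, and $E(X_x-X_{x'})^2=0$. ∎

**EXAMPLE 3.1.** *Exchangeable and one-dimensional fields.* Let $X_x=Z+\varepsilon_x$, with all summands independent and standard normal. This field is isotropic and MTP₂ [15, Proposition 3.8]. Without continuity, then, "exchangeable" cannot be improved to "constant."

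The stationary Ornstein–Uhlenbeck process $Z_t$ is MTP₂ [15, Proposition 3.10], so Theorem 3.1 fails for $d=1$. The planar field $X_{t,y}=Z_t$ shows that stationarity and the two coordinate reflections cannot replace isotropy.

**EXAMPLE 3.2.** *A continuous MTP₂ field with full support.* Continuity on a planar domain is not in itself an obstacle. List the affine functions on $[0,1]^2$ with rational coefficients as $u_1,u_2,\dots$. Let $\mathscr L_n$ be the set of continuous functions that agree at every point with one of $u_1,\dots,u_n$. This is a finite distributive lattice, and $\mathscr L=\bigcup\mathscr L_n$ is dense in $C([0,1]^2)$.

For positive numbers $\eta_i$ define

$$H(f)=\sum_i\eta_i\operatorname{area}\{f=u_i\},\qquad f\in\mathscr L .$$

Then $H(f\vee g)+H(f\wedge g)=H(f)+H(g)$. Each $f\in\mathscr L_n\setminus\mathscr L_{n-1}$ equals $u_n$ on a set of positive area. So $\sum_fe^{-H(f)}<\infty$ if $\eta_n$ grows fast enough.

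Let $P$ be the law proportional to $e^{-H}$. The four functions theorem [1], applied on each $\mathscr L_n$, gives $P(A)P(B)\le P(A\vee B)P(A\wedge B)$. The resulting random continuous function is MTP₂ and has full support.

## 4. Correlation Inequalities for MTP₂ Fields on a Lattice

In this section $d\ge3$, and $C(x)=\operatorname{Cov}(X_0,X_x)$. On any set of sites where the field is MTP₂, covariances are nonnegative by association.

**THEOREM 4.1.** *Let $X$ be a stationary, square integrable MTP₂ field on $Z^d$, invariant in law under the change of sign of the first coordinate. Suppose that*

$$C(x)\sim|x|^{-\alpha}\,\ell(|x|)\,b(x/|x|)\qquad(|x|\to\infty),$$

*where $\alpha>0$, $\ell$ is slowly varying, and $b$ is a positive $C^1$ function on the unit sphere. Then $\alpha\ge d-2$.*

*Proof.* Suppose that $\alpha<d-2$. Write $x=(t,u)$ and $K(x)=|x|^{-\alpha}b(x/|x|)$. By the symmetry, $K$ is even in $t$.

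Let $w$ be the indicator of $\{1,\dots,n\}^{d-1}$, and let $\varphi(u)=\prod_i(1-|u_i|)_+$. When $nt$ is an integer,

$$D_w(nt)=2n^{d-1}\sum_{u\in Z^{d-1}}\varphi(u/n)\,[C(0,u)-C(nt,u)].$$

Fix $t=2^j$ with $j\in Z$, and let $n\to\infty$ through powers of two. Then

$$\frac{D_w(nt)}{2n^{2(d-1)-\alpha}\ell(n)}\longrightarrow J(t)=\int\varphi(u)\,[K(0,u)-K(t,u)]\,du .$$

Indeed, the terms with $|u|>\varepsilon n$ form a Riemann sum, by the uniform convergence theorem for slowly varying functions. By Karamata's theorem, the remaining terms contribute $O(\varepsilon^{d-1-\alpha})$ in the limit. Theorem 2.1 now gives $J(2t)\le2J(t)$.

For $u\ne0$ we have $\partial_tK(0,u)=0$, and

$$|K(0,u)-K(t,u)|\le c\,t\,|u|^{-\alpha-1}.$$

Since $\alpha+1<d-1$, dominated convergence yields $J(t)=o(t)$ as $t\downarrow0$. Hence $J(2^j)\le0$ for every $j$. But $J(t)\to\int\varphi(u)K(0,u)\,du>0$ as $t\to\infty$, a contradiction. ∎

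*Remark 4.1.* The Gaussian free field on $Z^d$ is a limit of Gaussian vectors whose precision matrices are M-matrices. It is therefore MTP₂, and its covariance is asymptotic to $c_d|x|^{2-d}$. So the exponent in Theorem 4.1 is best possible.

We turn to estimates that assume no asymptotic form. Let $X$ be a stationary, square integrable MTP₂ field on $Z^d$, invariant in law under the change of sign of each coordinate. Let $m$ be its spectral measure on $[-\pi,\pi)^d$.

For a coordinate direction $i$, let $w$ be the uniform probability on a cube of side $n$ in the hyperplane perpendicular to that direction. Write $\delta_i(n)$ for the corresponding $D_w(1)$. Then

$$\delta_i(n)=\int4\sin^2(k_i/2)\,\Phi_n(k^\perp)\,m(dk),\qquad\Phi_n(k^\perp)=\prod_{j\ne i}\frac{\sin^2(nk_j/2)}{n^2\sin^2(k_j/2)},\tag{4.1}$$

where $k^\perp=(k_j)_{j\ne i}$.

**PROPOSITION 4.1.** *Let $X$ be as just described, and let $\gamma\ge0$. Suppose that $\delta_i(n)\le An^{-2-\gamma}$ for all $i$ and all $n=1,2,4,\dots$. Then*

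$$m\{0<|k|_\infty\le\varepsilon\}\le c_dA\,\varepsilon^{1+\gamma}\qquad(0<\varepsilon\le1).\tag{4.2}$$

*If $\gamma=d-3$ and $C(x)\to0$ at infinity, then for $L\ge1$,*

$$\sum_{|x|_\infty\le L}C(x)\le c_dA\,L^2.\tag{4.3}$$

*Proof.* Let $n$ be a power of two. Iterating (2.1) gives

$$\int4\sin^2(nk_i/2)\,\Phi_n(k^\perp)\,m(dk)=D_w(n)\le n\,\delta_i(n).$$

Consider the set where $2\pi/(3n)<|k_i|=|k|_\infty\le4\pi/(3n)$. On it $4\sin^2(nk_i/2)\ge3$, and each factor of $\Phi_n$ is at least $[\sin(2\pi/3)/(2\pi/3)]^2$. So this set has $m$-measure at most $c_dAn^{-1-\gamma}$. The sets with $1\le i\le d$ and $n>2/\varepsilon$ cover $\{0<|k|_\infty\le\varepsilon\}$. Summing gives (4.2).

For (4.3), note that $C(x)\to0$ implies $m\{0\}=0$. The function

$$\psi(x)=\prod_j\Big(\frac{\sin(x_j/2L)}{x_j/2L}\Big)^2$$

is nonnegative and summable, and is at least $2^{-d}$ for $|x|_\infty\le L$. Its Fourier series equals $\prod_j2\pi L(1-L|k_j|)_+$ on $[-\pi,\pi)^d$. Since $C\ge0$,

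$$2^{-d}\sum_{|x|_\infty\le L}C(x)\le\sum_x\psi(x)C(x)\le(2\pi L)^d\,m\{|k|_\infty\le1/L\}.$$

Now apply (4.2). ∎

For isotropic fields, the hypothesis of Proposition 4.1 can be verified with no information about the dependence beyond MTP₂.

**THEOREM 4.2.** *Let $X$ be an isotropic field on $R^d$, $d\ge3$, with finite positive variance and correlation function $\rho(r)\to0$ as $r\to\infty$. Suppose that its restriction to $hZ^d$ is MTP₂. Then (1.2) holds for all $r\ge h$ and $L\ge1$.*

*Proof.* Normalize so that $h=1$ and the variance is $1$. In (3.1) we then have $F(R^d)+a=1$. The spectral measure $m$ of the restriction to $Z^d$ dominates $F$ on $[-\pi,\pi)^d$. Moreover

$$\delta_i(n)=\int\sigma_n(|k|)\,F(dk)+2an^{1-d},\tag{4.4}$$

where $\sigma_n(r)$ is the mean of $4\sin^2(k_1/2)\Phi_n(k^\perp)$ over the sphere of radius $r$. We claim that

$$\sigma_n(r)\le r^2,\qquad\sigma_n(r)\le c_d\,n^{1-d}\max(1,r^{3-d}).\tag{4.5}$$

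The first bound holds because $\Phi_n\le1$. For the second, project the sphere onto $v=k^\perp$. The projected uniform law has density $c_dr^{2-d}/s$, where $s=(r^2-|v|^2)^{1/2}$. Hence

$$\sigma_n(r)\le c_d\,r^{2-d}\int_{|v|<r}\Phi_n(v)\min(s,4/s)\,dv .$$

The function $\Phi_n$ is periodic, with integral $(2\pi/n)^{d-1}$ over a period cell. It remains to bound the sum of $\min(s,4/s)$ over those points of a coset of $2\pi Z^{d-1}$ that lie in the ball $|v|<r$.

If $r\le\pi$, there is at most one such point, and the sum is at most $r$. If $r>\pi$, each shell $j\le r-|v|<j+1$ contains at most $c_dr^{d-2}$ points. Each term is at most $2$, and for $j\ge1$ we have $s^2\ge jr$. So the sum is at most

$$c_dr^{d-2}\Big(2+\sum_{1\le j\le r}\frac4{\sqrt{jr}}\Big)\le10\,c_dr^{d-2}.$$

This proves (4.5).

Now let $0\le\gamma\le d-3$, and put

$$A_\gamma=1+\int_{0<|k|\le1}|k|^{-\gamma}F(dk).$$

For $0<r\le1$, (4.5) gives

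$$\sigma_n(r)\le c_d\,r^2\min\{1,(nr)^{1-d}\}\le c_d\,n^{-2-\gamma}r^{-\gamma}.$$

For $r\ge1$ it gives $\sigma_n(r)\le c_dn^{-2-\gamma}$. By (4.4),

$$\delta_i(n)\le c_dA_\gamma\,n^{-2-\gamma}.\tag{4.6}$$

Proposition 4.1 then yields $F\{0<|k|\le\varepsilon\}\le c_dA_\gamma\varepsilon^{1+\gamma}$. Summing over dyadic shells gives $A_{\gamma+1/2}\le c_dA_\gamma$. Since $A_0\le2$, finitely many steps lead to $A_{d-3}\le c_d$. The second inequality in (1.2) now follows from (4.6) and (4.3).

For the first inequality, restrict $X$ to $R^3$ and apply what we have proved with $d=3$. For $r>0$,

$$\rho(r)=\int\frac{\sin r|k|}{r|k|}\,F(dk).$$

Here $F\{0\}=\lim_{r\to\infty}\rho(r)=0$. Thus $F\{|k|\le\varepsilon\}\le c_0\varepsilon$ for all $\varepsilon>0$, with an absolute constant $c_0\ge1$. For $r\ge1$,

$$\rho(r)\le\int_0^1F\{|k|\le1/(ru)\}\,du\le\int_0^1\min\Big(1,\frac{c_0}{ru}\Big)du\le\frac{c\log2r}r .$$

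Finally, at most mass $1/2$ lies in $|k|\le1/(2c_0)$. Let $\eta<1$ be the supremum of $(\sin u)/u$ over $u\ge1/(2c_0)$. Then $\rho(r)\le\rho_*=(1+\eta)/2$ for all $r\ge1$. ∎

## 5. The Random-Cluster Model with Real Cluster Weight

On a finite graph $(V,\mathscr E)$, the random-cluster measure gives a set $\omega\subset\mathscr E$ probability proportional to $v^{|\omega|}q^{k(\omega)}$. Here $v=p/(1-p)$, and $k(\omega)$ is the number of connected components, or clusters, of $(V,\omega)$. Put $\beta=\log(1+v)$.

We use the following standard facts for $q\ge1$ [13, Chapters 3–5]. The measures on the boxes $[-N,N]^d$ are stochastically increasing in $p$. They converge to the free measure $\phi^0_{p,q}$ on $Z^d$. This measure is invariant under lattice automorphisms, is associated, and almost surely has at most one infinite cluster. The connection probability $\tau_p(x)=\phi^0_{p,q}(0\leftrightarrow x)$ is the increasing limit of the connection probabilities in the boxes. The critical point

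$$p_c=\sup\{p:\phi^0_{p,q}(0\leftrightarrow\infty)=0\}$$

lies in $(0,1)$. We write $\beta_c=-\log(1-p_c)$.

Give each cluster, independently, the color $1$ with probability $1/q$ and the color $0$ otherwise. Let $X_x$ be the color of the site $x$. Häggström [14] proved the lattice condition for colorings of this kind. We need a stronger form, which allows attraction along edges to be removed.

**LEMMA 5.1.** *Let $q\ge2$ and $0<p<p_c$. Let $f_\Lambda$ be the mass function of $(X_x)_{x\in\Lambda}$ under $\phi^0_{p,q}$, where $\Lambda$ is finite. For any set $\mathscr B$ of edges with both ends in $\Lambda$, the function*

$$f_\Lambda(\mathbf s)\exp\Big(-\beta\sum_{xy\in\mathscr B}s_xs_y\Big)\tag{5.1}$$

*is MTP₂. In particular, $X$ is an MTP₂ field.*

*Proof.* First work in a finite box $V\supset\Lambda$. Write $\mathscr E(T)$ for the set of edges inside $T$. Sum over the configurations $\omega$ compatible with a given coloring. The probability that the set of sites of color $1$ is exactly $S$ is then proportional to

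$$e^{\beta|\mathscr E(S)|}\,W(V\setminus S),\qquad W(T)=\sum_{\omega\subset\mathscr E}1_{\{\omega\subset\mathscr E(T)\}}\,v^{|\omega|}(q-1)^{|T|-\operatorname{rk}\omega}.$$

Here $\operatorname{rk}\omega=|V|-k(\omega)$ is the rank in the graphic matroid, which is submodular.

The pairs $(T,\omega)$ with $\omega\subset\mathscr E(T)$ form a sublattice, and $q-1\ge1$. So the summand is MTP₂ in $(T,\omega)$. By (a), $W$ is MTP₂, and hence so is $S\mapsto W(V\setminus S)$.

Multiply the latter function by the MTP₂ factors $e^{\beta s_xs_y}$ for $xy\notin\mathscr B$, and sum over the colors outside $\Lambda$. This proves the assertion in the box.

For $p<p_c$, all clusters of the limiting measure are finite. The conditional law of the colors in $\Lambda$ is therefore an almost surely continuous function of $\omega$. So the mass functions converge as the box grows, and (1.1) passes to the limit. ∎

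The next lemma uses the familiar device of auxiliary Gaussian variables. They supply observations that are fixed by a mirror lying between two lattice planes.

**LEMMA 5.2.** *Under the hypotheses of Lemma 5.1, in each coordinate direction and for every finitely supported $w\ge0$,*

$$D_w(1)\le\beta^{-1}\sum_yw_y^2 .$$

*Proof.* For $y$ in the support of $w$, let

$$U_y=X_{0,y}+X_{1,y}+\xi_y ,$$

where the $\xi_y$ are independent $N(0,1/\beta)$ variables, independent of $X$. Let $\Lambda=\{0,1\}\times\operatorname{supp}w$. Given $U=u$, the mass function of the colors in $\Lambda$ is proportional to

$$f_\Lambda(\mathbf s)\exp\Big(-\frac\beta2\sum_y(u_y-s_{0,y}-s_{1,y})^2\Big).$$

This is a function of the form (5.1) multiplied by one-site factors, so it is MTP₂. It is also unchanged when the two layers are exchanged, because the law of $X$ is invariant under $t\mapsto1-t$.

Thus Lemma 2.1 applies with $A=M_0$, $B=M_1$, $\mathscr G=\sigma(U)$ and $Z=\frac12\sum_yw_yU_y$. Since

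$$4(A-Z)(B-Z)=\Big(\sum_yw_y\xi_y\Big)^2-(M_1-M_0)^2,$$

taking expectations proves the claim. ∎

**THEOREM 5.1.** *Let $d\ge3$ and let $q\ge2$ be real. For all $p\le p_c$ and $L\ge1$,*

$$\sum_{|x|_\infty\le L}\phi^0_{p,q}(0\leftrightarrow x)\le\frac{c_d\,q}{\beta_c}\,L^2.\tag{5.2}$$

*Consequently $\phi^0_{p_c,q}(0\leftrightarrow\infty)=0$.*

*Proof.* Let $0<p<p_c$. The color field is stationary, MTP₂, and invariant under coordinate reflections. Its covariance is

$$C(x)=\frac{q-1}{q^2}\,\tau_p(x).$$

This tends to zero, because the cluster of the origin is finite. Lemma 5.2 gives $\delta_i(n)\le\beta^{-1}n^{1-d}$. Apply (4.3) with $A=1/\beta$, and use $q^2/(q-1)\le2q$. We obtain

$$\sum_{|x|_\infty\le L}\tau_p(x)\le c_d\,q\,\beta^{-1}L^2 .$$

As a supremum of continuous nondecreasing functions of $p$, $\tau_p(x)$ is nondecreasing and left continuous. Letting $p\uparrow p_c$ proves (5.2) at $p_c$, and hence for all $p\le p_c$.

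Let $\theta=\phi^0_{p_c,q}(0\leftrightarrow\infty)$. Association and uniqueness of the infinite cluster give $\tau_{p_c}(x)\ge\theta^2$ for every $x$. Since $d>2$, this is compatible with (5.2) only if $\theta=0$. ∎
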